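\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\newcommand{\cvd}{\overset{\mathcal D}{\longrightarrow}}
\newcommand{\cvp}{\overset{p}{\longrightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf\large A short proof of the dimension-proof property of John's test\\
in large panel data models}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper gives an elementary proof that John's sphericity statistic, computed from the
residuals of a fixed-effects panel regression with $n$ units and $T$ periods, is
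asymptotically normal under the null for general populations. The result is due to
\citet{Li22}, whose proof combines two central limit theorems of random matrix theory with
term-by-term expansions of the residual covariance matrix. Here an orthogonal projection
writes the statistic for the demeaned errors exactly in terms of a sample variance and a
martingale, and the same identity gives the conditional variance of that martingale. The
only non-elementary tool is the martingale central limit theorem. One argument covers all
sequences $n,T\to\infty$. It includes the case left open by Li, where $n$ is of order $T^2$
or larger, provided that the drift $n/T$ is replaced by $n/(T-1)$.
\end{abstract}

\section{Introduction}

We work with the panel regression
\begin{equation}\label{model}
y_{it}=x_{it}'\beta+\mu_i+\nu_{it},\qquad i=1,\ldots,n,\quad t=1,\ldots,T,
\end{equation}
in which $x_{it}$ collects a fixed number $k$ of regressors, $\mu_i$ is the fixed effect of
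unit $i$, and $\nu_{it}$ is an unobserved disturbance. Write $\Sigma_n$ for the covariance
matrix of $(\nu_{1t},\ldots,\nu_{nt})'$. The hypothesis of sphericity is
\[
H_0:\ \Sigma_n=\sigma_\nu^2\mathbf I_n\quad\text{for some }\sigma_\nu^2>0 .
\]

The test of \citet{John71} was designed for Gaussian observations of fixed dimension.
\citet{LW02} showed that it remains valid when $n$ is proportional to $T$, and \citet{BD05}
let $n/T$ tend to zero or infinity. Non-Gaussian observations were treated by \citet{WY13}
and \citet{LY16}. In model \eqref{model} the test has to be computed from residuals.
\citet{BFK11} found the resulting drift for Gaussian disturbances, and \citet{BKP15} handled
non-Gaussian ones with a different statistic, taken from \citet{CZZ10}. The main theorem of
\citet{Li22} states that the residual-based John's statistic itself has one and the same
normal limit under $H_0$, for general populations, in two schemes:
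\begin{itemize}
\item large panels (LPA), where $c_T=n/T\to c\in(0,\infty)$;
\item ultra-large panels (ULPA), where $c_T\to\infty$ and $n$ is of smaller order than
$T^2$ (see Remark \ref{rem:ulpa}).
\end{itemize}
This is called the \emph{dimension-proof} property, and it is the subject of the present
paper. There are two contributions.
\begin{enumerate}
\item {\bf A short, self-contained proof for both schemes.} It uses no random matrix theory
and no earlier result on John's statistic. Demeaning is handled exactly, and the estimation
of $\beta$ requires two moment bounds.
\item {\bf A wider range of validity.} The proof needs no relation between $n$ and $T$, and
no moment or rank condition on the regressors. It therefore also answers the question raised
in Section 5 of \citet{Li22} about $n$ of order $T^2$ or larger.
\end{enumerate}

Section 2 recalls the statistic and the existing proof. Section 3 states the theorem and the
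two propositions behind it, and Section 4 concludes. Appendices A and B contain the whole
proof. Appendix C is a supplement that weakens the moment condition.

\section{John's test and its existing theory}

For real matrices let $\ip AB=\tr(A'B)$ and $\|A\|^2=\ip AA$. John's statistic for a nonzero
$n\times T$ matrix $Y$, with sample covariance matrix $S=YY'/T$, is
\begin{equation}\label{U}
U(Y)=\frac{n^{-1}\tr S^2}{(n^{-1}\tr S)^2}-1=\frac{n\|Y'Y\|^2}{\|Y\|^4}-1 .
\end{equation}
We put $U(0)=0$. Because $U$ is scale invariant, we follow \citet{Li22} in taking
$\sigma_\nu^2=1$.

\subsection{Raw data}

Let $Z=(\nu_{it})$ have i.i.d.\ standardized entries with fourth moment $\gamma_4$. Then
\begin{equation}\label{raw}
TU(Z)-n\cvd N(\gamma_4-2,4).
\end{equation}
For $n/T\to c\in(0,\infty)$, \citet{WY13} deduce this from the central limit theorem (CLT)
for linear spectral statistics of \citet{BS04} and \citet{PZ08}. For $n/T\to\infty$,
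\citet{LY16} deduce it from a second such CLT, due to \citet{CP15}. Later work on tests of
this kind, such as \citet{QLY23} and \citet{YZ26}, also goes through spectral CLTs.

\subsection{Panel residuals}

A tilde denotes the removal of the time average, as in
$\tilde\nu_{it}=\nu_{it}-\bar\nu_{i\cdot}$. Let $\hat\beta$ be any minimizer of
$\sum_{i,t}(\tilde y_{it}-\tilde x_{it}'b)^2$. The residuals
$\hat\nu_{it}=\tilde y_{it}-\tilde x_{it}'\hat\beta$ do not depend on the choice. Define
\[
V=(\tilde\nu_{it}),\quad \hat V=(\hat\nu_{it}),\quad \tilde U=U(V),\quad \hat U=U(\hat V),
\quad \hat\gamma_4=\frac1{nT}\sum_{i,t}\hat\nu_{it}^4 .
\]
Theorems 3.1 and 3.2 of \citet{Li22} assert that, under LPA and ULPA respectively,
\begin{equation}\label{li}
T\hat U-n-(\hat\gamma_4+c_T-2)\cvd N(0,4).
\end{equation}
The proof there starts from the two cases of \eqref{raw}. It then estimates $\hat U-U(Z)$ by
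adapting the trace expansions of \citet{BFK11} to non-Gaussian errors. We know of no other
proof of \eqref{li} in this generality.

We use none of these results, but we do borrow ideas. Applying the martingale CLT directly to
a sum over pairs of observations is the method of \citet{Hall84}. It was used for
high-dimensional tests by \citet{Schott05}, \citet{CZZ10} and \citet{PV16}; the last of these
stresses that it needs no relation between dimension and sample size. The passage to the
$T\times T$ matrix $Y'Y$ is as in \citet{LY16}. The drift $n/(T-1)$ appears in \citet{BFK11}
and agrees with the substitution principle of \citet{ZBY15}. Residuals are compared with
demeaned errors, rather than raw errors, also in the study of extreme eigenvalues by
\citet{TDK26}.

\section{The null distribution in all regimes}

We use two assumptions. Under $H_0$, both follow from Assumptions 1--3 of \citet{Li22}.

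\begin{assumption}\label{A1}
The arrays $\{x_{it}\}$ and $\{\nu_{it}\}$ are independent.
\end{assumption}

\begin{assumption}\label{A2}
The $\nu_{it}$ are i.i.d., with a law that does not depend on $(n,T)$, and $E\nu_{11}=0$,
$E\nu_{11}^2=1$, $E\nu_{11}^4=\gamma_4$, $E\nu_{11}^8<\infty$.
\end{assumption}

\begin{theorem}\label{main}
Let model \eqref{model} satisfy Assumptions \ref{A1} and \ref{A2}. If $n\to\infty$ and
$T\to\infty$, at any relative rate, then
\begin{equation}\label{limit}
T\hat U-n-\Big(\hat\gamma_4+\frac n{T-1}-2\Big)\cvd N(0,4).
\end{equation}
Moreover, \eqref{li} holds if and only if $n/T^2\to0$. In particular, it holds under LPA,
under ULPA, and when $n/T\to0$.
\end{theorem}

The theorem rests on two propositions. The first gives the limit law when $\beta$ is known.
The second shows that estimating $\beta$ does not change it.

\begin{proposition}\label{P1}
In the setting of Theorem \ref{main},
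\[
T\tilde U-\frac{nT}{T-1}\cvd N(\gamma_4-2,4).
\]
\end{proposition}

\begin{proposition}\label{P2}
In the setting of Theorem \ref{main},
\[
T(\hat U-\tilde U)=O_p\big(n^{-1/2}+T^{-1/2}\big)\qquad\text{and}\qquad
\hat\gamma_4\cvp\gamma_4 .
\]
\end{proposition}

Both proofs begin by removing from $V'V$ its component along the demeaning matrix. By
Pythagoras' theorem, that component contributes exactly $nT/(T-1)$ to $T\tilde U$, which is
why the ratio $n/T$ plays no further part. What remains is a sum of $n$ i.i.d.\ centered
matrices. The squared norm of its partial sums is a sum of i.i.d.\ terms plus a martingale,
and the conditional variances of this martingale are essentially twice the same squared
norms. So the usual calculation of the variance of the conditional variance is not needed.

\begin{remark}\label{rem:ulpa}
\citet{Li22} writes the ULPA condition as $n/T\to\infty$ and $T^\delta/n=O_p(1)$ with
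$1<\delta<2$, and says in the conclusion that $n$ of order $T^2$ or larger is not covered.
We have included that restriction in the definition of ULPA. By Theorem \ref{main},
\eqref{li} is false without it, whereas \eqref{limit} holds in either case.
\end{remark}

\begin{remark}
When $\sigma_\nu^2$ is unknown, $\hat\gamma_4$ should be divided by $\{\|\hat V\|^2/(nT)\}^2$.
The left side of \eqref{limit} is then scale invariant. Its limit is unchanged, because the
proof shows that $\|\hat V\|^2/(nT)\cvp1$ when $\sigma_\nu^2=1$.
\end{remark}

\begin{remark}\label{rem:four}
The eighth moment, which \citet{Li22} also assumes, is only a convenience: Appendix C shows
that $\gamma_4<\infty$ is enough. The proof of Proposition \ref{P1}, read with
$M=\mathbf I_T$ and $m=T$, then also gives \eqref{raw} for all $n,T\to\infty$.
\end{remark}

\section{Conclusion}

The dimension-proof property of the residual-based John's test follows from orthogonal
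projections and the martingale CLT. With the drift $n/(T-1)$, the same normal critical values
are asymptotically valid whenever both dimensions of the panel grow. The argument uses the
independence of the units under the null, and we have not treated the power results in
Section 4 of \citet{Li22}.

\appendix

\section{Preliminaries on martingales and quadratic forms}

We write $|X|_p=(E|X|^p)^{1/p}$. The letter $C$ denotes constants that depend only on the law
of $\nu_{11}$.

The martingale CLT is used in the following form \citep[Theorem 35.12]{Bil95}. For each $n$,
let $X_{n1},\ldots,X_{nn}$ be square-integrable martingale differences for a filtration
$(\mathcal F_{nj})_j$. Suppose that $\sum_jE(X_{nj}^2\mid\mathcal F_{n,j-1})\cvp1$ and that
$\sum_jEX_{nj}^21\{|X_{nj}|\ge\epsilon\}\to0$ for every $\epsilon>0$. Then
$\sum_jX_{nj}\cvd N(0,1)$. The second (Lindeberg) condition holds if $\sum_jEX_{nj}^4\to0$.

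The next lemma is classical \citep[see][]{Wh60}. We include a proof for completeness.

\begin{lemma}\label{quad}
Let $z=(\zeta_1,\ldots,\zeta_T)'$ consist of independent copies of $\nu_{11}$, let
$B=(b_{st})$ be symmetric and nonrandom, and put $Q=z'Bz-\tr B$. Then $EQ=0$ and
\[
\text{\rm(a)}\ \ EQ^2=2\|B\|^2+(\gamma_4-3)\sum_tb_{tt}^2\le C\|B\|^2,\qquad
\text{\rm(b)}\ \ EQ^4\le C\|B\|^4 .
\]
\end{lemma}

\begin{proof}
$Q$ is the sum of the martingale differences
$d_t=b_{tt}(\zeta_t^2-1)+2\zeta_t\sum_{s<t}b_{st}\zeta_s$. Adding up
$Ed_t^2=(\gamma_4-1)b_{tt}^2+4\sum_{s<t}b_{st}^2$ gives (a). For (b), suppose that
$E(d\mid X)=0$, $|X|_4=a$ and $|d|_4=b$. By H\"older's inequality,
\[
E(X+d)^4\le a^4+6a^2b^2+4ab^3+b^4\le(a^2+4b^2)^2 .
\]
By induction, any martingale differences $X_t$ satisfy the Burkholder-type bound
$|\sum_tX_t|_4^2\le4\sum_t|X_t|_4^2$. Applied to $\sum_{s<t}b_{st}\zeta_s$, it gives
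$|d_t|_4^2\le C\sum_{s\le t}b_{st}^2$. Applied to $\sum_td_t$, it then gives (b).
\end{proof}

\section{Proof of Theorem \ref{main}}

Let $m=T-1$ and $\rho=1-1/m$. Let $M=\mathbf I_T-T^{-1}\mathbf 1\mathbf 1'$ be the demeaning
matrix, so that $\|M\|^2=\tr M=m$. On $T\times T$ matrices, the orthogonal projection onto
the orthogonal complement of $M$ is
\[
\Pi B=B-m^{-1}\ip BM\,M .
\]
If $Y=YM\ne0$, then $\ip{Y'Y}M=\|Y\|^2$, and hence
$\|Y'Y\|^2=\|\Pi(Y'Y)\|^2+\|Y\|^4/m$. Thus \eqref{U} becomes
\begin{equation}\label{pyth}
TU(Y)-\frac{nT}m=\frac{nT\,\|\Pi(Y'Y)\|^2}{\|Y\|^4}-T .
\end{equation}

For each unit $i$ put
\[
z_i=(\nu_{i1},\ldots,\nu_{iT})',\qquad u_i=Mz_i,\qquad q_i=\|u_i\|^2,\qquad
A_i=\Pi(u_iu_i')=u_iu_i'-\frac{q_i}mM .
\]
The $A_i$ are i.i.d.\ and symmetric, with $EA_i=\Pi M=0$, $A_iu_i=\rho q_iu_i$ and
$\|A_i\|^2=\rho q_i^2$. Let $D_j=A_1+\cdots+A_j$ and $D_0=0$. The rows of $V$ are the $u_i'$,
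so $\Pi(V'V)=D_n$.

Lemma \ref{quad} with $B=M$ gives
\begin{equation}\label{q}
Eq_i=m,\qquad \var q_i=2m+(\gamma_4-3)m^2/T,\qquad |q_i-m|_4\le C\sqrt T .
\end{equation}
Also, for every nonrandom $T\times T$ matrix $B$,
\begin{equation}\label{lin}
E\ip{A_i}B^2\le C\|B\|^2 .
\end{equation}
Indeed, we may replace $B$ by its symmetric part. Then $\ip{A_i}B=z_i'M(\Pi B)Mz_i$, where
$M(\Pi B)M$ has trace zero and norm at most $\|B\|$, so Lemma \ref{quad}(a) applies.

\subsection*{Proof of Proposition \ref{P1}}

\emph{Step 1: an exact decomposition.} Since $D_{j-1}=MD_{j-1}M$ has trace zero,
\[
\xi_j=\ip{A_j}{D_{j-1}}=z_j'D_{j-1}z_j
\]
is a martingale difference for $\mathcal F_j=\sigma(z_1,\ldots,z_j)$. Let
$R_j=\xi_1+\cdots+\xi_j$. Expanding the square,
\begin{equation}\label{key}
\|D_j\|^2=\rho\sum_{i\le j}q_i^2+2R_j .
\end{equation}
Write $\bar q=n^{-1}\sum_iq_i=\|V\|^2/n$ and $s^2=n^{-1}\sum_iq_i^2-\bar q^2$. Inserting
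\eqref{key} with $j=n$ into \eqref{pyth} yields, whenever $\bar q>0$,
\begin{equation}\label{exact}
T\tilde U-\frac{nT}m=-\frac Tm+\frac{T^2}{\bar q^2}\Big(\rho\,\frac{s^2}T+\frac{2R_n}{nT}\Big).
\end{equation}

\emph{Step 2: the sample variance.} By \eqref{q}, the i.i.d.\ variables
$w_i=(q_i-m)/\sqrt T$ have mean zero, bounded fourth moment, and variance tending to
$\gamma_4-1$. Chebyshev's inequality for the averages of $w_i$ and $w_i^2$ gives
\begin{equation}\label{lln}
\bar q/T\cvp1,\qquad s^2/T\cvp\gamma_4-1 .
\end{equation}
In view of \eqref{exact}, it remains to prove that $R_n/(nT)\cvd N(0,1)$.

\emph{Step 3: the martingale.} By Lemma \ref{quad}(a),
\begin{equation}\label{cv}
E(\xi_j^2\mid\mathcal F_{j-1})=2\|D_{j-1}\|^2+(\gamma_4-3)\sum_t(D_{j-1})_{tt}^2
\le C\|D_{j-1}\|^2 .
\end{equation}
The $A_i$ are independent and centered, so for $j\le n$,
\begin{equation}\label{crude}
E\|D_j\|^2=j\rho Eq_1^2\le CnT^2,\qquad E\sum_t(D_j)_{tt}^2\le CnT,\qquad
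ER_j^2\le Cn^2T^2 .
\end{equation}
The second bound uses \eqref{lin} for each diagonal entry. The third follows from the first
and \eqref{cv}.

Now return to \eqref{key}. We have $|q_1^2-m^2|_2\le|q_1-m|_4\,|q_1+m|_4\le CT^{3/2}$ and
$|\rho m^2-T^2|\le3T$. Hence, for $j\le n$,
\begin{equation}\label{conc}
\big|\,\|D_j\|^2-jT^2\big|_2\le j\,|\rho q_1^2-T^2|_2+2|R_j|_2\le CnT^{3/2}.
\end{equation}
This gives both conditions of the martingale CLT. First, by \eqref{cv}--\eqref{conc},
\[
\frac1{n^2T^2}\sum_{j=1}^nE(\xi_j^2\mid\mathcal F_{j-1})
=\frac2{n^2}\sum_{j=1}^n(j-1)+O_p(T^{-1/2})\cvp1 .
\]
Second, \eqref{conc} implies $E\|D_j\|^4\le Cn^2T^4$, so by Lemma \ref{quad}(b),
\[
\frac1{n^4T^4}\sum_{j=1}^nE\xi_j^4\le\frac C{n^4T^4}\sum_{j=1}^nE\|D_{j-1}\|^4
\le\frac Cn\to0 .
\]
Therefore $R_n/(nT)\cvd N(0,1)$. \qed

\subsection*{Proof of Proposition \ref{P2}}

By Assumption \ref{A1} we may condition on the regressors. None of the bounds below depends
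on their values, so the conclusions also hold unconditionally. Write $D=D_n$.

\emph{Step 1: least squares as a projection.} Regard each of the $k$ demeaned regressors as
an $n\times T$ matrix. Let $B_1,\ldots,B_r$, $r\le k$, be an orthonormal basis of their span,
and note that $B_lM=B_l$. By the definition of least squares,
\[
\hat V=V-W,\qquad W=\sum_{l=1}^r\eta_lB_l,\qquad \eta_l=\ip V{B_l}=\ip Z{B_l}.
\]
Since $E\eta_l^2=1$, each $\eta_l$ and $\|W\|$ are $O_p(1)$. Moreover $\hat VM=\hat V$, and
\begin{equation}\label{den}
\|\hat V\|^2=\|V\|^2-\|W\|^2,\qquad \|V\|^2/(nT)=\bar q/T\cvp1 .
\end{equation}

\emph{Step 2: two moment bounds.} Let $B$ be one of the $B_l$, with rows $b_i'$. Then
$V'B=\sum_iu_ib_i'$ is a sum of independent centered matrices, so
$E\|V'B\|^2=m\sum_i\|b_i\|^2=m$. Next, separating $A_i$ from the rest of $D$,
\[
\ip D{u_ib_i'}=\rho\,q_i\,u_i'b_i+\sum_{j\ne i}\ip{A_j}{u_ib_i'} .
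\]
The first term has $L^1$ norm at most $|q_i|_2\,|u_i'b_i|_2\le CT\|b_i\|$. Given $z_i$, the
second is a sum of independent centered variables. By \eqref{lin} its conditional variance
is at most $Cnq_i\|b_i\|^2$, so its $L^1$ norm is at most $C\sqrt{nT}\,\|b_i\|$. As
$\sum_i\|b_i\|\le\sqrt n$, we obtain $E|\ip D{V'B}|\le C(T\sqrt n+n\sqrt T)$. Multiplying by
$\eta_l=O_p(1)$ and summing over $l\le r$,
\begin{equation}\label{two}
\|V'W\|=O_p(\sqrt T),\qquad \ip D{V'W}=O_p(T\sqrt n+n\sqrt T).
\end{equation}

\emph{Step 3: comparison.} We have $\Pi(\hat V'\hat V)=D+\Delta$ with
$\Delta=\Pi(W'W-V'W-W'V)$, and $\|\Delta\|\le\|W\|^2+2\|V'W\|=O_p(\sqrt T)$. Recall that
$D=D'=\Pi D$, and that $\|D\|=O_p(T\sqrt n)$ by \eqref{crude}. Then \eqref{two} and the
Cauchy--Schwarz inequality give
\[
\|D+\Delta\|^2-\|D\|^2=\|\Delta\|^2+2\ip D{W'W}-4\ip D{V'W}=O_p(T\sqrt n+n\sqrt T).
\]
Apply \eqref{pyth} to $\hat V$ and to $V$, both of which are nonzero with probability tending
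to one. By \eqref{den},
\begin{align*}
T(\hat U-\tilde U)
&=\frac{nT\,(\|D+\Delta\|^2-\|D\|^2)}{\|\hat V\|^4}
+\frac{nT\|D\|^2}{\|V\|^4}\Big(\frac{\|V\|^4}{\|\hat V\|^4}-1\Big)\\
&=O_p\big(n^{-1/2}+T^{-1/2}\big)+O_p(T)\,O_p\Big(\frac1{nT}\Big),
\end{align*}
which is the first claim.

For the second, write $\hat\nu_{it}=\nu_{it}-\bar\nu_{i\cdot}-W_{it}$. Minkowski's inequality
and $\sum_{i,t}W_{it}^4\le\|W\|^4$ give
\[
\Big|\hat\gamma_4^{1/4}-\Big(\frac1{nT}\sum_{i,t}\nu_{it}^4\Big)^{1/4}\Big|
\le\Big(\frac1n\sum_i\bar\nu_{i\cdot}^4\Big)^{1/4}+\frac{\|W\|}{(nT)^{1/4}}\cvp0,
\]
because $E\bar\nu_{i\cdot}^4=\{\gamma_4+3(T-1)\}/T^3$. The law of large numbers now yields
$\hat\gamma_4\cvp\gamma_4$. \qed

\subsection*{Proof of Theorem \ref{main}}

Since $nT/(T-1)=n+n/(T-1)$, the two propositions and Slutsky's lemma give \eqref{limit}. The
left side of \eqref{li} exceeds that of \eqref{limit} by the nonrandom number
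$n/\{T(T-1)\}$. It therefore has the same limit if and only if $n/T^2\to0$. \qed

\section{Proof of Remark \ref{rem:four}}

Assume only that $\gamma_4<\infty$. The eighth moment entered through Lemma \ref{quad}(b),
which was used for \eqref{lln}, for \eqref{conc} and for the Lindeberg condition. We replace
it by
\[
\phi(a)=\sup EQ^21\{|Q|\ge a\}\to0\qquad(a\to\infty),
\]
where the supremum runs over all $T$ and all symmetric $B$ with $\|B\|\le1$. To prove this,
fix $K$. Let $r_t$ be $\zeta_t^21\{|\zeta_t|>K\}$ minus its mean, and put
$Q_2=\sum_tb_{tt}r_t$ and $Q_1=Q-Q_2$. As $\zeta_t^2-1-r_t$ is bounded and centered, the
proof of Lemma \ref{quad}(b) gives $EQ_1^4\le C_K$. Also $P(|Q|\ge a)\le C/a^2$. From
$Q^2\le2Q_1^2+2Q_2^2$ and the Cauchy--Schwarz inequality,
\[
\phi(a)\le2(CC_K)^{1/2}/a+2E\zeta_1^41\{|\zeta_1|>K\}.
\]
Let $a\to\infty$ and then $K\to\infty$.

Taking $B=M/\sqrt T$ shows that the $w_i^2$ are uniformly integrable. The weak law of large
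numbers therefore still gives \eqref{lln}. Next,
$|q_1^2-m^2|_1\le|q_1-m|_2\,|q_1+m|_2\le CT^{3/2}$. So \eqref{conc} holds with $|\cdot|_1$ in
place of $|\cdot|_2$, which suffices for the conditional variances.

For the Lindeberg condition, split according to whether $\|D_{j-1}\|^2\le2nT^2$. On that
event, condition on $\mathcal F_{j-1}$ and take $B=D_{j-1}/(T\sqrt{2n})$. On its complement,
use \eqref{cv}, the inequality $\|D_{j-1}\|^2\le2\{\|D_{j-1}\|^2-(j-1)T^2\}$ and the $L^1$
form of \eqref{conc}. This gives
\[
\frac1{n^2T^2}\sum_{j=1}^nE\xi_j^21\{|\xi_j|\ge\epsilon nT\}
\le2\phi\big(\epsilon\sqrt{n/2}\big)+CT^{-1/2}\to0 .
\]
The rest of Appendix B uses only fourth moments. \qed

\end{document}
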